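\documentclass[a4paper,11pt,reqno]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\usepackage[hidelinks]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\setlist[enumerate,1]{label={\textnormal{(\alph*)}},leftmargin=*}

\newcommand{\R}{\mathbb R}
\newcommand{\HH}{\mathcal H}
\newcommand{\OO}{\mathcal O}
\newcommand{\EE}{\mathcal E}
\newcommand{\n}{\mathbf n}
\DeclareMathOperator{\MFG}{MFG}
\DeclareMathOperator{\diam}{diam}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}

\title[The dimension of the crowd under state constraints]{Right angles, analytic obstacles, and the dimension of the crowd in mean field games with state constraints}
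\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We study minimal-time mean field games in a bounded domain of $\R^d$ whose $C^{1,1}$ boundary cannot be crossed. Sadeghi Arjmand and Mazanti showed that, for speeds Lipschitz in space, the equilibrium distribution of agents is a measure solution of a continuity equation. We ask how singular this measure can be, outside the target, when it is initially absolutely continuous. Its dimension is at least one, and we construct $d-1$ smooth convex obstacles which lower it from $d$ to $1$, one unit at a time. Our main results show that such a collapse requires a special geometry. If the speed is $C^{1,1}$ in space, the first contact with the wall costs at most one dimension, and another can be lost only in a flight between two wall points with orthogonal normals, up to an explicit tolerance which vanishes for speeds independent of position. For the latter speeds, any finite number of disjoint convex obstacles in a convex room cost at most one dimension in total, for every target and at all times, provided that they are real analytic, or smooth, positively curved, and generic. The same holds for balls in a round room when the first three space derivatives of the speed are continuous and small.
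\end{abstract}

\keywords{Mean field games, minimal time, state constraints, Hausdorff measure, obstacles, exact penalization.}
\subjclass[2020]{49N80, 49N60, 35Q89, 28A78}

\maketitle
\tableofcontents

\section{Introduction}

The theory of mean field games (MFGs), initiated by Lasry and Lions \cite{LL} and by Huang, Malham\'e, and Caines \cite{HMC}, describes a continuum of identical players, each solving a control problem that depends on the distribution of the others. In first-order games no noise smooths this distribution. It is a curve $t\mapsto m_t$ of probability measures, and whatever regularity it has must come from the optimality of the trajectories.

We work with the crowd motion model of Mazanti and Santambrogio \cite{MS}. Agents move in the closure of a domain $\Omega\subset\R^d$, with speed at most $K(m_t,x)$, and try to reach a target $\Gamma$ as early as possible. When $\Gamma=\partial\Omega$, nobody has to go around a wall, and Dweik and Mazanti proved for regular $K$ that $L^p$ bounds on $m_0$ propagate \cite[Theorem~4.14]{DM}. General targets were treated by Sadeghi Arjmand and Mazanti \cite{SM}. For a $C^{1,1}$ boundary and a speed Lipschitz in space, they adapted the exact penalization of \cite{CCC08} and showed that equilibria solve the MFG system, with $m_t$ a measure. An MFG system for constrained games with a fixed horizon had been obtained by Cannarsa, Capuani, and Cardaliaguet \cite{CCC}, who point out that absolute continuity of $m_t$ cannot be expected. Indeed, agents who go around an obstacle accumulate on it. They then carry this singular mass back into the domain, where it may meet another obstacle. These works do not estimate how singular $m_t$ can become.

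The purpose of this paper is to find out how far the conclusion of \cite{SM} can be improved in this respect. We assume that $m_0$ is absolutely continuous and write $m_t^\circ$ for the part of $m_t$ outside $\Gamma$. Under the hypotheses of \cite{SM}, $m_t^\circ$ is absolutely continuous with respect to the Hausdorff measure $\HH^1$ (Proposition~\ref{prop:coarea}). No smoothness assumption of class $C^\infty$ improves this exponent: even for $K\equiv1$, one can place $d-1$ smooth convex obstacles in a ball so that each removes one dimension from the crowd (Theorem~\ref{thm:example}).

Our main contribution is to show what makes such a collapse possible. Call \emph{flight} a part of a trajectory between two consecutive contacts with the wall. Theorem~\ref{thm:angle} states that, if $K$ is $C^{1,1}$ in space, the first contact costs at most one dimension, and each further loss requires a flight whose endpoints have \emph{orthogonal normals}, up to an explicit tolerance which is zero when $K$ does not depend on $x$. Other flights cost nothing, even if there are infinitely many. In particular, $m_t^\circ\ll\HH^{d-1}$ for small times. For $d\ge3$, this fails if either the wall or the speed is only $C^{1,\alpha}$ with $\alpha<1$ (Proposition~\ref{prop:holder}).

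Flights with orthogonal normals already exist between two balls in $\R^3$, so this does not settle the case of ordinary obstacles. Theorem~\ref{thm:convex} deals with a convex room containing any finite number of disjoint convex obstacles. If $K$ does not depend on $x$ and the obstacles are real analytic, then
\[
m_t^\circ\ll\HH^{d-1}\qquad\text{for every target, every equilibrium, and every }t>0.
\]
Thus, for these speeds, smooth convex obstacles can cost one dimension each, whereas analytic ones cost one dimension altogether. The same bound holds for an open and dense set of smooth positively curved configurations. It also holds for speeds that do depend on $x$, if the room and the obstacles are balls and the first three space derivatives of $K$ are continuous and small. These distinctions concern $d\ge3$; in the plane the exponents $1$ and $d-1$ coincide.

The right angle has a simple explanation. Two agents who merge on reaching a wall approach each other along its normal. Two agents who have just left a wall are separated by a tangent vector. For both to happen in the same flight, the second normal must be tangent to the first wall. This echoes the classical fact that the focal planes of a normal congruence of lines are perpendicular. To turn it into a proof, we show that, among agents with the same arrival time, the starting point is locally a Lipschitz function of the present position and of a few contact times.

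The closest earlier ideas come from the geometry of obstacles. Alexander, Berg, and Bishop \cite{ABB86,ABB87} introduced a one-sided Jacobi inequality for geodesics in manifolds with boundary, and showed that geodesics with the same initial tangent differ locally only by leaving the boundary at different times. Section~\ref{sec:wall} is a quantitative counterpart of their analysis for time-dependent speeds. Proposition~\ref{prop:graph} is an analogue of Mather's Lipschitz graph theorem \cite{Mather}, and its proof refines the variation used in \cite[Lemma~3.1]{CCC} for fractional semiconcavity. Branching of shortest paths around one convex obstacle was studied in optimal transport in \cite{Cav}, and singularities of the distance function created by obstacles in \cite{ACS}. Albrecht and Berg \cite{AB} used analyticity to prove finiteness of the number of switches of a geodesic. We use it differently, to continue a tangency along a complete geodesic.

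The model and the hypotheses are given in Section~\ref{sec:def}. Section~\ref{sec:prelim} recalls what we need from \cite{SM} and reduces lower bounds on the dimension to a Lipschitz estimate, which is proved in Section~\ref{sec:traj}. The two main theorems are in Section~\ref{sec:dim}, and the examples in Section~\ref{sec:examples}.

\section{Notations and definitions}
\label{sec:def}

\subsection{General notations}

Throughout, $d\ge2$. We denote by $\HH^s$ the $s$-dimensional Hausdorff measure, and $\mu\ll\HH^s$ means that $\mu$ vanishes on Borel sets of zero $\HH^s$ measure. The set of Borel probability measures on $X$ is $\mathcal P(X)$. The space $C(\R_+;\bar\Omega)$ carries the topology of locally uniform convergence, and $e_t(\gamma)=\gamma(t)$. For a unit vector $u$, we let $P_u=I-u\otimes u$. The distance to $\Omega$ is $d_\Omega$, and $d^\pm=d_\Omega-d_{\R^d\setminus\Omega}$ is the signed distance to the \emph{wall} $\partial\Omega$. Constants denoted by $C$ may change from line to line, and never depend on the trajectories being compared.

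\subsection{The minimal-time mean field game and its equilibria}

Given a speed $k:\R_+\times\bar\Omega\to(0,\infty)$, a Lipschitz curve $\gamma$ in $\bar\Omega$ is \emph{admissible} if $\dot\gamma(s)=k(s,\gamma(s))u(s)$ almost everywhere for some \emph{control} $u$ with $|u|\le1$. The \emph{value function} $\varphi(s,x)$ is the least time needed to reach $\Gamma$ along an admissible curve which is at $x$ at time $s$. A curve achieving it, kept constant before time $s$ and after arrival, is an \emph{optimal trajectory} from $(s,x)$.

Let $K:\mathcal P(\bar\Omega)\times\bar\Omega\to(0,\infty)$. An \emph{equilibrium} of $\MFG(K)$ with initial condition $m_0$ is a measure $Q\in\mathcal P(C(\R_+;\bar\Omega))$ such that $e_{0\#}Q=m_0$ and $Q$-almost every $\gamma$ is optimal from $(0,\gamma(0))$ for the speed
\[
k(s,x)=K(m_s,x),\qquad m_s=e_{s\#}Q.
\]
From now on, $k$ and $\varphi$ are those of a given equilibrium $Q$, and $m_t^\circ$ is the restriction of $m_t$ to $\bar\Omega\setminus\Gamma$.

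For $t>0$, let $\OO_t$ be the set of optimal trajectories starting at time $0$ such that $\gamma(0)\in\Omega$ and $\gamma(t)\notin\Gamma$. Their arrival time $T(\gamma)=\varphi(0,\gamma(0))$ is larger than $t$. A \emph{front} is a level set of $T$ in $\OO_t$.

\subsection{Hypotheses}

The first two hypotheses below are those of \cite[Theorem~5.2]{SM}.
\begin{enumerate}[label={(H\arabic*)}]
\item\label{H1} The set $\Omega$ is nonempty, open, bounded, and connected, with a $C^{1,1}$ boundary, and $\Gamma\subset\bar\Omega$ is nonempty and closed.
\item\label{H2} The function $K$ is continuous, takes values in $[K_{\min},K_{\max}]\subset(0,\infty)$, and is Lipschitz in $x$ uniformly in $\mu$.
\item\label{H3} The function $K$ is defined on $\mathcal P(\bar\Omega)\times\R^d$, satisfies \ref{H2} there, and is differentiable in $x$. For some $L\ge0$ and all $\mu$, the gradient $\nabla K(\mu,\cdot)$ is bounded by $L$ and $L$-Lipschitz.
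\item\label{H4} The measure $m_0$ is absolutely continuous.
\end{enumerate}
The usual congestion model is
\begin{equation}\label{eq:conv}
K(\mu,x)=g\left(\int_{\bar\Omega}\chi(x-y)\omega(y)\,d\mu(y)\right).
\end{equation}
It satisfies \ref{H3} if $\omega$ is continuous, $g$ and $\chi$ are bounded in $C^2$, and $\inf g>0$. The case $L=0$ includes $\chi\equiv1$, where the speed depends on a weighted count of the agents.

Under \ref{H1}, we fix $R>0$ such that $\Omega$ has an interior and an exterior tangent ball of radius $R$ at every boundary point. On $W=\{|d^\pm|\le R/2\}$, the field $\n=\nabla d^\pm$ is Lipschitz, has unit length, and extends the outward normal. Comparison with the tangent balls gives the standard inequalities
\begin{align}
|\n(x)-\n(y)|&\le|x-y|/R &&\text{for }x,y\in\partial\Omega,\label{eq:normal}\\
|d^\pm(y)-d^\pm(x)-\n(x)\cdot(y-x)|&\le|y-x|^2/R &&\text{for }x\in W,\ y\in\R^d.\label{eq:taylor}
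\end{align}

\subsection{Contacts and flights}

Assume \ref{H1} and \ref{H3}, and set
\[
\Lambda=K_{\max}+2L,\qquad \Theta(\theta)=L\theta\left(1+\frac{\Lambda}{K_{\min}}\right)e^{\Lambda\theta}.
\]

\begin{definition}
The \emph{contact set} of $\gamma\in\OO_t$ is $Z(\gamma)=\{s\in[0,t]:\gamma(s)\in\partial\Omega\}$. A \emph{flight} is a bounded component $(a,b)$ of $\R\setminus Z(\gamma)$. It is \emph{critical} if
\[
|\n(\gamma(a))\cdot\n(\gamma(b))|\le\Theta(b-a).
\]
We let $N_t(\gamma)=0$ if $Z(\gamma)=\varnothing$. Otherwise, $N_t(\gamma)$ is one plus the number of critical flights.
\end{definition}

By \eqref{eq:normal}, a critical flight lasts at least $\tau_*$, the positive solution of
\[
\Theta(\tau_*)+\frac{K_{\max}^2\tau_*^2}{2R^2}=1.
\]
Since $0\notin Z(\gamma)$, it follows that
\begin{equation}\label{eq:count}
N_t(\gamma)\le\lceil t/\tau_*\rceil.
\end{equation}
When $L=0$, a flight is critical exactly when the two normals are orthogonal, and $\tau_*=\sqrt2R/K_{\max}$.

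\section{Preliminary results}
\label{sec:prelim}

We begin with the results of \cite{SM} that we use. Item (a) is taken from Propositions~3.1, 3.3, and~3.6 of that paper and the proof of its Proposition~3.7. The remaining items are, in order, its Proposition~3.5, Corollary~4.9, Theorem~4.8, and Proposition~4.5.

\begin{proposition}\label{prop:SM}
Under \ref{H1} and \ref{H2}, the following assertions hold.
\begin{enumerate}
\item Equilibria exist for every $m_0$, and optimal trajectories exist from every point. Those starting at time $0$ form a closed set. The function $\varphi$ is bounded and Lipschitz, and $s+\varphi(s,\gamma(s))$ is constant along an optimal trajectory between departure and arrival.
\item There is $c>0$ such that $\varphi(s+h,x)-\varphi(s,x)\ge(c-1)h$ for all $s,h\ge0$ and $x\in\bar\Omega$.
\item Between departure and arrival, an optimal trajectory is $C^1$, and its control is Lipschitz and has unit length.
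\item Extend $k$ to $\R_+\times\R^d$, keeping its continuity, its bounds, and its Lipschitz continuity in $x$, and let $k_\epsilon=k\,(1-d_\Omega/\epsilon)_+$. For small $\epsilon>0$, the unconstrained minimal-time problem with speed $k_\epsilon$ has the same value and the same optimal trajectories as the constrained one, from every point of $\R_+\times\bar\Omega$.
\item For almost every $s$ between departure and arrival, $\dot u(s)=P_{u(s)}\xi$, where $\xi$ is a convex combination of vectors $\xi'$ such that $(\xi',u(s))$ is a limiting normal to $\{(x,v):|v|\le k_\epsilon(s,x)\}$ at $(\gamma(s),\dot\gamma(s))$.
\end{enumerate}
\end{proposition}

We fix such an $\epsilon$. Under \ref{H3}, the extension of $k$ is the one given by $K$. The next lemma allows us to test optimality with curves that leave $\bar\Omega$.

\begin{lemma}\label{lem:slack}
Assume \ref{H1} and \ref{H2}. Let $x\in\bar\Omega$, $s\ge0$, and $T=s+\varphi(s,x)$. If a Lipschitz curve $\xi:[s,T]\to\R^d$ joins $x$ to $\Gamma$ and satisfies $|\dot\xi|\le k_\epsilon(\cdot,\xi)$ almost everywhere, then equality holds almost everywhere.
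\end{lemma}

\begin{proof}
By Proposition~\ref{prop:SM}(d), $\xi$ is optimal for the penalized problem, hence for the constrained one. Proposition~\ref{prop:SM}(c) applies to it.
\end{proof}

For regular speeds, the inclusion in Proposition~\ref{prop:SM}(e) becomes an equation with a bounded reaction from the wall.

\begin{lemma}\label{lem:EL}
Assume \ref{H1} and \ref{H3}, and let $\gamma\in\OO_t$. Then $u\cdot\n(\gamma)=0$ at every time in $(0,T(\gamma))$ at which $\gamma\in\partial\Omega$, and, almost everywhere in this interval,
\begin{equation}\label{eq:EL}
\dot\gamma=k(s,\gamma)u,\qquad \dot u=-P_u\nabla k(s,\gamma)+\lambda\,\n(\gamma),
\end{equation}
where $0\le\lambda\le K_{\max}/\epsilon$ and the last term is zero when $\gamma\in\Omega$.
\end{lemma}

\begin{proof}
The first assertion holds because $d^\pm\circ\gamma$ has a maximum at such times. For the second, let $\xi'$ be as in Proposition~\ref{prop:SM}(e). Then $(\xi',u)$ is a limit of proximal normals $(\xi_l,p_l)$ at points $(x_l,k_\epsilon(s,x_l)u_l)$, with $x_l\to\gamma(s)$ and $u_l\to u$. Testing with the points $(y,k_\epsilon(s,y)u_l)$ gives
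\[
\xi_l\cdot(y-x_l)+(p_l\cdot u_l)\bigl(k_\epsilon(s,y)-k_\epsilon(s,x_l)\bigr)\le C_l|y-x_l|^2.
\]
So $-\xi_l/(p_l\cdot u_l)$ is a supergradient of $k_\epsilon(s,\cdot)$ at $x_l$, and $-\xi'$ belongs to its Clarke gradient at $\gamma(s)$. The latter is $\{\nabla k\}$ in $\Omega$ and $\nabla k-[0,k/\epsilon]\,\n$ on $\partial\Omega$.
\end{proof}

A solution of \eqref{eq:EL} without the last term is called a \emph{free arc}. We end this section by reducing the dimension of $m_t^\circ$ to a count of parameters. Note that $\OO_t$ is a Borel set and that $m_t^\circ=e_{t\#}(Q|_{\OO_t})$ under \ref{H4}.

\begin{proposition}\label{prop:coarea}
Assume \ref{H1}, \ref{H2}, and \ref{H4}, and let $t>0$. Then $m_t^\circ\ll\HH^1$.

Moreover, let $0\le j\le d-1$ be an integer and $\mathcal A\subset\OO_t$ a Borel set. Suppose that the intersection of $\mathcal A$ with each front is a countable union of sets on each of which
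\begin{equation}\label{eq:back}
|\gamma_1(0)-\gamma_2(0)|\le C\bigl(|\gamma_1(t)-\gamma_2(t)|+|\beta(\gamma_1)-\beta(\gamma_2)|\bigr)
\end{equation}
for some constant $C$ and some map $\beta$ into $\R^j$, both depending on the set. Then $e_{t\#}(Q|_{\mathcal A})\ll\HH^{d-j}$.
\end{proposition}

\begin{proof}
Let $\varphi_0=\varphi(0,\cdot)$. If $\gamma$ is optimal from $(0,x)$ and $x\notin\Gamma$, Proposition~\ref{prop:SM}(a,b) gives $\varphi_0(\gamma(h))\le\varphi_0(x)-ch$ for small $h>0$. Hence $\nabla\varphi_0\ne0$ almost everywhere in $\Omega\setminus\Gamma$.

Let $E\subset\bar\Omega$ be a Borel set with $\HH^{d-j}(E)=0$. By inner regularity of $Q$ and \ref{H4}, it suffices to show that $A=e_0(\mathcal C)$ is Lebesgue negligible for every compact $\mathcal C\subset\mathcal A\cap e_t^{-1}(E)$. Put $E_T=\{x\in E:t+\varphi(t,x)=T\}$. By Eilenberg's inequality \cite[2.10.25]{Fed}, for almost every $T$ we have $\HH^{d-j-1}(E_T)=0$, and hence $\HH^{d-1}(E_T\times\R^j)=0$. By \eqref{eq:back}, $A\cap\{\varphi_0=T\}$ is covered by countably many Lipschitz images of subsets of $E_T\times\R^j$. The coarea formula now yields $\int_A|\nabla\varphi_0|\,dx=0$, so $A$ is negligible.

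If $j=d-1$, then $E_T$ is empty for almost every $T$, and \eqref{eq:back} is not needed. This proves the first assertion.
\end{proof}

\section{Further properties of optimal trajectories}
\label{sec:traj}

The goal of this section is to prove \eqref{eq:back} with $N_t$ parameters. We assume \ref{H1} and \ref{H3} throughout and fix $t>0$. Given $\gamma_1,\gamma_2\in\OO_t$, we write $k_i=k(\cdot,\gamma_i)$, $\n_i=\n(\gamma_i)$, and
\[
\delta=\gamma_1-\gamma_2,\qquad v=u_1-u_2.
\]

\subsection{Optimal directions on a front}

The optimal direction is a continuous function of position by \cite[Corollary~4.28]{SM}. We need it to be Lipschitz on each front, both inside the domain and along the wall.

\begin{proposition}\label{prop:graph}
Let $S$ be a compact subset either of $\Omega\setminus\Gamma$ or of $\partial\Omega\setminus\Gamma$. There is $C>0$ such that $|v(t)|\le C|\delta(t)|$ whenever $\gamma_1,\gamma_2$ belong to the same front and $\gamma_1(t),\gamma_2(t)\in S$.
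\end{proposition}

\begin{proof}
\emph{Step 1: a variation of one trajectory.} Let $\gamma\in\OO_t$ with $\gamma(t)\in S$, and define the costate $p(s)=\exp\bigl(-\int_t^su\cdot\nabla k\bigr)u(s)$. By \eqref{eq:EL},
\begin{equation}\label{eq:p}
\dot p=|p|(-\nabla k+\lambda\n).
\end{equation}
Choose $\sigma>0$, independent of $\gamma$, so small that $I=[t-\sigma,t+\sigma]\subset(0,T(\gamma))$ and $\frac12\le|p|\le2$ on $I$. If $S\subset\Omega$, we also require that $\dist(\gamma,\partial\Omega)\ge\sigma$ on $I$, and we let $A(s)$ be the matrix with the single row $p(s)$ and $\nu=0$. If $S\subset\partial\Omega$, we require that $\gamma\in W$ and $|u\cdot\n(\gamma)|\le\frac12$ on $I$, and we let $A(s)$ have the rows $p(s)$ and $\n(\gamma(s))$, and $\nu=\n(\gamma(t))$.

For $h\in\R^d$, set $r(h)=|h|^2+|\nu\cdot h|$ and, on $I$,
\[
z=\left(1-\frac{|s-t|}{\sigma}\right)\Bigl(h+A^{\top}(AA^{\top})^{-1}\bigl(A(t)-A\bigr)h\Bigr),\qquad \xi=\gamma+z.
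\]
Then $z(t)=h$, $z(t\pm\sigma)=0$, $|z|+|\dot z|\le C|h|$, and
\begin{equation}\label{eq:Az}
A(s)z(s)=\left(1-\frac{|s-t|}{\sigma}\right)A(t)h.
\end{equation}
We have $d_\Omega(\xi)\le Cr(h)$. This follows from $d_\Omega(\xi)\le(|z|-\sigma)_+\le|z|^2/\sigma$ when $S\subset\Omega$, and from \eqref{eq:taylor} and \eqref{eq:Az} when $S\subset\partial\Omega$. Therefore, with $k$ and $\nabla k$ evaluated along $\gamma$,
\[
k_\epsilon(s,\xi)\ge k+\nabla k\cdot z-Cr(h),\qquad |\dot\xi|\le k+u\cdot\dot z+\frac{|\dot z|^2}{2k}.
\]
By \eqref{eq:p}, $u\cdot\dot z-\nabla k\cdot z=|p|^{-1}\frac{d}{ds}(p\cdot z)-\lambda\n\cdot z$. Using \eqref{eq:Az} again, we obtain
\[
|\dot\xi|-k_\epsilon(s,\xi)\le-\sgn(s-t)\frac{u(t)\cdot h}{\sigma|p|}+Cr(h).
\]
Call a curve \emph{slow} if $|\dot\xi|<k_\epsilon(\cdot,\xi)$ almost everywhere. We have found $C_1>0$ such that:
\begin{enumerate}[label={(\roman*)}]
\item if $u(t)\cdot h>C_1r(h)$, a slow curve joins $(t,\gamma(t)+h)$ to $(t+\sigma,\gamma(t+\sigma))$;
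\item if $u(t)\cdot h<-C_1r(h)$, a slow curve joins $(t-\sigma,\gamma(t-\sigma))$ to $(t,\gamma(t)+h)$.
\end{enumerate}

\emph{Step 2: two trajectories of a front.} All quantities are now evaluated at time $t$, and $\nu_i,r_i$ are associated with $\gamma_i$. If (i) applied to $\gamma_2$ with $h=\delta$, the slow curve followed by $\gamma_2$ would contradict Lemma~\ref{lem:slack} at $(t,\gamma_1(t))$. Hence, by \eqref{eq:taylor},
\begin{equation}\label{eq:u2delta}
u_2\cdot\delta\le C_1r_2(\delta)\le C|\delta|^2.
\end{equation}
Let $w=v-(v\cdot\nu_1)\nu_1$. Since $u_i\cdot\nu_i=0$ and $|\nu_1-\nu_2|\le|\delta|/R$, we have $|v\cdot\nu_1|\le|\delta|/R$. It remains to bound $w$, which we may assume to be nonzero. Observe that
\[
u_1\cdot w=\tfrac12|v|^2\ge\tfrac12|w|^2,\qquad u_2\cdot w=\tfrac12|v|^2-|w|^2\le-\tfrac12|w|^2+C|\delta|^2.
\]
Take $h=\kappa w$ with $0<\kappa<\min\{1,1/(2C_1)\}$. Then $r_1(h)=\kappa^2|w|^2$, so (i) applies to $\gamma_1$ and $h$. Consequently (ii) cannot apply to $\gamma_2$ and $h+\delta$: otherwise we could pass slowly from $\gamma_2$ to $\gamma_1$ through the point $\gamma_1(t)+h$, against Lemma~\ref{lem:slack}. Since $|\nu_2\cdot h|\le|h||\delta|/R$, this means that
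\[
u_2\cdot(h+\delta)\ge-C_1r_2(h+\delta)\ge-C(\kappa^2|w|^2+|\delta|^2).
\]
Together with \eqref{eq:u2delta}, this gives $\kappa|w|^2\le C(\kappa^2|w|^2+|\delta|^2)$ with $C$ independent of $\kappa$. We conclude by fixing $\kappa$ small.
\end{proof}

\subsection{Estimates in flight and near the wall}
\label{sec:wall}

Subtracting the equations \eqref{eq:EL} and using $\|P_{u_1}-P_{u_2}\|\le|v|$, we get
\begin{equation}\label{eq:diff}
\dot\delta=k_1v+(k_1-k_2)u_2,\qquad \dot v=\lambda_1\n_1-\lambda_2\n_2+f,\qquad |f|\le L(|\delta|+|v|).
\end{equation}
The tolerance $\Theta$ comes from the following estimate.

\begin{lemma}\label{lem:free}
Suppose that neither trajectory touches the wall in $(a,b)\subset[0,t]$, and let $\ell=\int_a^bk_1$. Then
\begin{gather}
|\delta|+|v|\le e^{\Lambda(b-a)}\bigl(|\delta(b)|+|v(b)|\bigr)\quad\text{on }[a,b],\label{eq:gronwall}\\
|\delta(a)+\ell v(b)|\le\ell\,\Theta(b-a)|v(b)|+C|\delta(b)|.\label{eq:flight}
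\end{gather}
\end{lemma}

\begin{proof}
We have $|\dot\delta|+|\dot v|\le\Lambda(|\delta|+|v|)$, which gives \eqref{eq:gronwall}. Call $M$ its right-hand side and let $\theta=b-a$. On $[a,b]$, we have $|v-v(b)|\le L\theta M$ and $|\delta|\le|\delta(b)|+\Lambda\theta M$. Integrating the equation for $\delta$ yields
\[
|\delta(a)+\ell v(b)|\le(1+L\theta)|\delta(b)|+L\theta(\ell+\Lambda\theta)M,
\]
and \eqref{eq:flight} follows because $\theta\le\ell/K_{\min}$.
\end{proof}

Near the wall there is no bound on $\lambda_1-\lambda_2$ in terms of $\delta$ and $v$, which is why trajectories can merge. We use instead the sign and the direction of the reaction. By \eqref{eq:taylor}, $\n_1\cdot\delta\ge-|\delta|^2/R$ when $\gamma_1\in\partial\Omega$, and $-\n_2\cdot\delta\ge-|\delta|^2/R$ when $\gamma_2\in\partial\Omega$. So \eqref{eq:diff} and Young's inequality give
\begin{equation}\label{eq:energy}
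\frac{d}{ds}(\delta\cdot v)\ge\frac{K_{\min}}2|v|^2-C|\delta|^2\qquad\text{almost everywhere in }[0,t].
\end{equation}
On intervals where both trajectories are in $W$, put
\[
w=P_{\n_1}v,\qquad \EE=|\delta|+|w|+|\delta\cdot v|^{1/2}.
\]
Since $P_{\n_1}(\lambda_1\n_1-\lambda_2\n_2)=\lambda_2P_{\n_1}(\n_1-\n_2)$ and $\n$ is Lipschitz, on such intervals
\begin{equation}\label{eq:tangent}
|\dot\delta|+|\dot w|\le C(|\delta|+|v|).
\end{equation}
We say that $s$ is a \emph{level time} if $\gamma_1(s)$ and $\gamma_2(s)$ lie in $W$ at the same distance from the wall. By \eqref{eq:taylor} and $|v|\le2$,
\begin{equation}\label{eq:level}
|\delta\cdot\n_1|\le|\delta|^2/R\quad\text{and}\quad\EE\le C(|\delta|+|w|)\qquad\text{at level times.}
\end{equation}

\begin{lemma}\label{lem:wall}
There are $\tau,C>0$ with the following property. If both trajectories stay in $W$ on $[s,s']\subset[0,t]$, $s'-s\le\tau$, and $s$ is a level time, then $\EE(s)\le C\EE(s')$.
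\end{lemma}

\begin{proof}
Take $\tau\le1$ and let $M=\max_{[s,s']}(|\delta|+|w|)$. Integrating \eqref{eq:energy} and using \eqref{eq:level} at $s$ gives $\int_s^{s'}|v|^2\le C(\EE(s')+M)^2$. By \eqref{eq:tangent} and the Cauchy--Schwarz inequality,
\[
M\le\EE(s')+C\sqrt\tau\,\bigl(\EE(s')+M\bigr).
\]
For small $\tau$ this implies $M\le C\EE(s')$, and $\EE(s)\le CM$ by \eqref{eq:level}.
\end{proof}

\subsection{Recovering the starting point}

Divide $\OO_t$ into three classes: trajectories with $Z(\gamma)=\varnothing$, those with $t\in Z(\gamma)$, and the others. On each class we use the separable pseudometric given by $\max_{[0,t]}|\gamma_1-\gamma_2|$, to which we add, in the last two classes, the Hausdorff distance between $Z(\gamma_1)$ and $Z(\gamma_2)$. Let $\mathcal V_\eta(\bar\gamma)$ be the open ball of radius $\eta$ around $\bar\gamma$ in its class.

\begin{proposition}\label{prop:back}
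For every $\bar\gamma\in\OO_t$, there are $\eta,C>0$ and a map $\beta:\mathcal V_\eta(\bar\gamma)\to\R^{N_t(\bar\gamma)}$ such that \eqref{eq:back} holds for all $\gamma_1,\gamma_2\in\mathcal V_\eta(\bar\gamma)$ belonging to the same front.
\end{proposition}

\begin{proof}
For small $\eta$, Proposition~\ref{prop:graph} gives $|v(t)|\le C|\delta(t)|$. If $Z(\bar\gamma)=\varnothing$, we conclude by \eqref{eq:gronwall}. Assume from now on that $Z(\bar\gamma)\ne\varnothing$.

\emph{Step 1: groups of contacts.} Reduce the constant $\tau$ of Lemma~\ref{lem:wall} so that $\tau\le\tau_*$ and $K_{\max}\tau\le R/2$, and take $\eta<\tau/8$. Remove from $[\min Z(\bar\gamma),\max Z(\bar\gamma)]$ the flights of $\bar\gamma$ lasting at least $\tau/2$; these include all its critical flights. There remain compact intervals $J_1<\dots<J_q$, possibly reduced to points. Every $\gamma\in\mathcal V_\eta(\bar\gamma)$ stays in $W$ on the $\eta$-neighborhoods of the $J_i$ in $[0,t]$, and has no contact outside them. Let $b_i(\gamma)$ and $a_i(\gamma)$ be its first and last contact times in the $i$th neighborhood. They are within $\eta$ of the endpoints of $J_i$.

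The function $d^\pm(\gamma_1)-d^\pm(\gamma_2)$ is nonnegative on $Z(\gamma_1)$ and nonpositive on $Z(\gamma_2)$. Thus, in each neighborhood, there is a level time between any contact time of $\gamma_1$ and any contact time of $\gamma_2$. Let $s_i$ and $s_i'$ be the first and last level times in $[\min_lb_i(\gamma_l),\max_la_i(\gamma_l)]$. Then $s_i$ lies between $b_i(\gamma_1)$ and $b_i(\gamma_2)$, and $s_i'$ between $a_i(\gamma_1)$ and $a_i(\gamma_2)$. Every point of $Z(\bar\gamma)\cap J_i$ is within $\eta$ of a level time, so the gaps between level times in $[s_i,s_i']$ have length at most $\tau/2+2\eta<\tau$. At most $2t/\tau+2$ applications of Lemma~\ref{lem:wall} therefore give
\begin{equation}\label{eq:block}
\EE(s_i)\le C\EE(s_i').
\end{equation}
Moreover,
\begin{equation}\label{eq:last}
\EE(s_q')\le C|\delta(t)|.
\end{equation}
Indeed, $s_q'=t$ if $t\in Z(\bar\gamma)$. Otherwise, let $a=\max_la_q(\gamma_l)$, and use \eqref{eq:gronwall} on $[a,t]$ and Lemma~\ref{lem:wall} on $[s_q',a]$.

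\emph{Step 2: any landing costs at most one parameter.} Let $\Delta_i=|b_i(\gamma_1)-b_i(\gamma_2)|$ and $b=\min_lb_i(\gamma_l)$. The Lipschitz function $u_l\cdot\n_l$ vanishes at $b_i(\gamma_l)$, so $|v\cdot\n_1|\le C(\Delta_i+|\delta|)$ at time $s_i$. Since $\delta$ and $v$ are Lipschitz and $0\le s_i-b\le\Delta_i$,
\[
|\delta(b)|+|v(b)|\le C(\EE(s_i)+\Delta_i).
\]
If $i=1$, we apply \eqref{eq:gronwall} on $[0,b]$. If $i>1$, we let $a=\max_la_{i-1}(\gamma_l)$, and apply \eqref{eq:gronwall} on $[a,b]$ and Lemma~\ref{lem:wall} on $[s_{i-1}',a]$. We obtain
\begin{equation}\label{eq:landing}
|\delta(0)|\le C(\EE(s_1)+\Delta_1),\qquad \EE(s_{i-1}')\le C(\EE(s_i)+\Delta_i)\quad(i>1).
\end{equation}

\emph{Step 3: a noncritical flight costs nothing.} Suppose that the flight of $\bar\gamma$ between $J_{i-1}$ and $J_i$ is not critical. We claim that, for small $\eta$,
\begin{equation}\label{eq:noncritical}
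\EE(s_{i-1}')\le C\EE(s_i).
\end{equation}
Write $s=s_{i-1}'$ and $s'=s_i$, so that $s\le a<b\le s'$. The intervals $[s,a]$ and $[b,s']$ have length at most $2\eta$, while $b-a\ge\tau/4$. By continuity, there is $\kappa>0$ such that, for all small $\eta$,
\begin{equation}\label{eq:kappa}
|\n_1(s)\cdot\n_1(b)|\ge\Theta(b-a)+\kappa.
\end{equation}
In the rest of this step, constants do not depend on $\eta$.

Let $M$ be the largest value taken by $|\delta|+|w|$ on the two short intervals or by $|\delta|+|v|$ on $[a,b]$. As $s$ and $s'$ are level times, \eqref{eq:energy} and \eqref{eq:level} give $\int_s^{s'}|v|^2\le CM^2$. By \eqref{eq:tangent}, $\delta$ and $w$ thus oscillate by at most $C\sqrt\eta M$ on each short interval. Put $E=\EE(s')+\sqrt\eta M$. Using \eqref{eq:level} at $s$ and $|\delta|\le2\eta$, we find
\[
|\delta(b)|+|w(b)|\le CE,\qquad |\delta(a)\cdot\n_1(s)|\le CE.
\]
Write $v(b)=w(b)+\alpha\n_1(b)$. By \eqref{eq:flight},
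\[
|\delta(a)+\ell\alpha\,\n_1(b)|\le\ell\,\Theta(b-a)|\alpha|+CE.
\]
Taking the scalar product with $\n_1(s)$ and using \eqref{eq:kappa}, we get $\kappa\ell|\alpha|\le CE$. Since $\ell\ge K_{\min}\tau/4$, it follows that $|v(b)|\le CE$. Now \eqref{eq:gronwall} and the oscillation bound give $M\le CE$. For small $\eta$ this implies $M\le C\EE(s')$, and \eqref{eq:noncritical} follows from \eqref{eq:level}.

Finally, let $\beta(\gamma)$ list $b_1(\gamma)$ and those $b_i(\gamma)$ for which $J_i$ is preceded by a critical flight of $\bar\gamma$. Combining \eqref{eq:block}--\eqref{eq:noncritical} proves \eqref{eq:back}.
\end{proof}

\section{The dimension of the crowd}
\label{sec:dim}

\subsection{General walls}

Our first main result bounds the loss of dimension by the number of critical flights, plus one.

\begin{theorem}\label{thm:angle}
Assume \ref{H1}, \ref{H3}, and \ref{H4}. Let $Q$ be an equilibrium of $\MFG(K)$, $t>0$, and $j\in\{0,\dots,d-1\}$. If $N_t\le j$ on a Borel set $\mathcal A\subset\OO_t$, then
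\[
e_{t\#}(Q|_{\mathcal A})\ll\HH^{d-j}.
\]
In particular, $m_t^\circ\ll\HH^{d-1}$ if $Q$-almost no trajectory of $\OO_t$ has a critical flight, and in all cases
\begin{equation}\label{eq:stairs}
m_t^\circ\ll\HH^{\max\{1,\,d-\lceil t/\tau_*\rceil\}}.
\end{equation}
\end{theorem}

\begin{proof}
By separability, $\mathcal A$ is covered by countably many of the sets $\mathcal V_\eta(\bar\gamma)$ of Proposition~\ref{prop:back}, with $\bar\gamma\in\mathcal A$. Completing $\beta$ by zeros if necessary, we can apply Proposition~\ref{prop:coarea}. The bound \eqref{eq:stairs} follows from \eqref{eq:count} and the first assertion of that proposition.
\end{proof}

\subsection{Convex obstacles}

We now show that, in many domains, even critical flights cost nothing. We consider
\begin{equation}\label{eq:room}
\Omega=\Omega_0\setminus(O_1\cup\dots\cup O_N),
\end{equation}
where the \emph{room} $\Omega_0$ is a bounded convex open set with $C^{1,1}$ boundary, and the \emph{obstacles} $O_i\subset\Omega_0$ are pairwise disjoint compact convex bodies with $C^\infty$ boundary. Given $\Omega_0$ and $N$, let $\mathfrak C$ be the set of configurations $(O_1,\dots,O_N)$ whose principal curvatures are all positive. Through support functions, it is an open subset of $C^\infty(\mathbb S^{d-1})^N$.

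\begin{theorem}\label{thm:convex}
Let $\Omega$ be as in \eqref{eq:room}, and assume \ref{H3} and one of the following conditions.
\begin{enumerate}
\item The function $K$ does not depend on $x$, and the obstacles have real analytic boundaries.
\item The function $K$ does not depend on $x$, and the configuration belongs to a certain open and dense subset of $\mathfrak C$, which depends only on $\Omega_0$ and $N$.
\item The room and the obstacles are balls, and the derivatives of $K$ in $x$ of orders $1$, $2$, and $3$ are continuous in $(\mu,x)$ and bounded by $L\le L_0$, where $L_0>0$ depends only on $\Omega$, $K_{\min}$, and $K_{\max}$.
\end{enumerate}
Then $m_t^\circ\ll\HH^{d-1}$ for every nonempty closed target $\Gamma\subset\bar\Omega$, every absolutely continuous $m_0$, every equilibrium, and every $t>0$.
\end{theorem}

The geometric fact behind (a) and (b) is that the tangents to a geodesic of one analytic obstacle cannot keep touching another. We use two classical properties of real analytic sets. Such a set is a countable union of analytic submanifolds (see \cite[Section~2]{BM}). If it has dimension one, then near each of its points it consists of that point and a finite, \emph{even} number of half-branches \cite{Sul}. We denote by $M_i$ the unit tangent bundle of $\partial O_i$.

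\begin{lemma}\label{lem:analytic}
Let $O_i$ and $O_j$ be disjoint compact convex bodies with real analytic boundaries, and let $c:\R\to\partial O_j$ be a unit speed geodesic. Then the set
\[
Y=\bigl\{(s,\ell)\in\R\times(0,\infty):(c(s)+\ell\dot c(s),\dot c(s))\in M_i\bigr\}
\]
is discrete.
\end{lemma}

\begin{proof}
The set $Y$ is analytic and closed in $\R^2$, and on it $\dist(O_i,O_j)\le\ell\le D$, where $D=\diam(O_i\cup O_j)$. The compact analytic hypersurface $\partial O_i$ contains no segment, so by convexity a line is tangent to it at one point at most. Hence the projection $\pi(s,\ell)=s$ is injective on $Y$, and $\dim Y\le1$.

Let $Y'$ be the set of nonisolated points of $Y$. It is closed, and so is $\pi(Y')$. At a point of $Y'$ there is a half-branch, hence at least two. They form an arc in $Y'$ having this point in its interior, and $\pi$ is continuous and injective on that arc. Thus $\pi(Y')$ is also open. If $Y'\ne\varnothing$, then $\pi(Y')=\R$: every forward tangent ray of $c$ meets $O_i$.

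Choose a linear form $f$ such that $\min_{O_i}f\ge\max_{O_j}f+1$. We get $f(\dot c(s))\ge1/D$ for all $s\in\R$, which is impossible because $c$ is bounded.
\end{proof}

We say that a quantity $y$ is \emph{countably Lipschitz} in $z$ if the pairs $(z,y)$ that can occur lie on countably many graphs of Lipschitz maps, defined on arbitrary sets. This property is stable under composition. By the implicit function theorem, it holds if $y$ is a simple zero of $F(z,\cdot)$ with $F$ of class $C^1$.

It also holds if the pairs lie in a real analytic set whose fibers over $z$ are countable. Indeed, decompose this set into countably many connected analytic submanifolds. On each, the projection to $z$ attains its maximal rank outside a proper analytic subset. By induction on the dimension, we may therefore assume that the rank is constant on each. Since the fibers are countable, the projection is then an immersion, and has local Lipschitz inverses.

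\begin{proof}[Proof of Theorem~\ref{thm:convex}]
In case (c), write $\Omega_0=B(c_0,r_0)$ and $O_i=\bar B(c_i,r_i)$, and take $L_0\diam\Omega_0\le K_{\min}/2$.

\emph{Step 1: structure of trajectories.} A trajectory of $\OO_t$ does not touch $\partial\Omega_0$ on $[0,t]$, and has no flight from an obstacle to itself. In cases (a) and (b), this follows from convexity, since free arcs are straight and contacts are tangential. In case (c), along a free arc in $\bar\Omega_0$ we have
\begin{equation}\label{eq:balls}
\frac{d}{ds}\,u\cdot(\gamma-c_i)\ge K_{\min}-L\diam\Omega_0\ge K_{\min}/2\qquad(0\le i\le N).
\end{equation}
So $u\cdot(\gamma-c_i)$ cannot vanish at both ends of a flight. Also, $|\gamma-c_0|$ would be decreasing just before a first contact with $\partial\Omega_0$, which is absurd.

The duration of flights is thus bounded below, and $\gamma|_{[0,t]}$ is a finite concatenation of free arcs and of \emph{wall arcs}, possibly reduced to points, each lying on one obstacle. On a wall arc, differentiating $u\cdot\n=0$ gives $\lambda=\nabla k\cdot\n-k\,u\cdot(D\n\,u)$, which turns \eqref{eq:EL} into a differential equation on $M_j$. For both kinds of arcs, the \emph{state} $(s,\gamma(s),u(s))$ is a Lipschitz function of $s$ and of the state at any other time of the arc.

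\emph{Step 2: reduction.} It suffices to prove the following statements.
\begin{enumerate}[label={(\Alph*)}]
\item If the free arc through a state $z$, followed backward, is tangent to $O_i$ at time $a$, then $a$ is countably Lipschitz in $z$.
\item Follow the wall arc on $O_j$ through a state $z$ backward until a time $b$, and then continue backward along a free arc. If the latter is tangent to $O_i$, with $i\ne j$, then $b$ is countably Lipschitz in $z$.
\end{enumerate}
Only arcs in $\bar\Omega$ and times in $[0,\sup\varphi]$ need to be considered. Indeed, starting from the state at time $t$, (A) and (B) recover successively all the junction times of $\gamma$, except the first contact time $\beta(\gamma)$. We put $\beta(\gamma)=0$ if there is no contact. There are countably many finite sequences of obstacles, so $\gamma(0)$ is countably Lipschitz in $(\gamma(t),u(t),\beta(\gamma))$. On each front, $u(t)$ is countably Lipschitz in $\gamma(t)$ by Proposition~\ref{prop:graph}. Proposition~\ref{prop:coarea} with $j=1$ then gives the theorem.

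In cases (a) and (b), the bi-Lipschitz change of time $s\mapsto\int_0^sk$ reduces (A) and (B) to $k\equiv1$. Wall arcs are then unit speed geodesics.

\emph{Step 3: case (a).} The set of $(x,u,\ell)$ such that $(x-\ell u,u)\in M_i$ is analytic and has at most one point above each $(x,u)$. This gives (A). For $\zeta\in M_j$, let $c_\zeta$ be the geodesic with initial data $\zeta$. The set
\[
\bigl\{(\zeta,s,\ell)\in M_j\times\R\times(0,\infty):(c_\zeta(s)+\ell\dot c_\zeta(s),\dot c_\zeta(s))\in M_i\bigr\}
\]
is analytic, and its fibers over $\zeta$ are countable by Lemma~\ref{lem:analytic}. After reversing time, this gives (B).

\emph{Step 4: case (b).} For a configuration in $\mathfrak C$, let $F_i(x,u)$ be the minimum, on the line $x+\R u$, of the signed distance to $\partial O_i$, counted negatively in $O_i$. It vanishes exactly on the tangent lines. Near these the minimum is nondegenerate, so $F_i$ and the minimum point are smooth functions of $(x,u)$. This gives (A).

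Say that the configuration has \emph{finite type} if, for all $i\ne j$ and all unit speed geodesics $c$ of $\partial O_j$, the function $s\mapsto F_i(c(s),\dot c(s))$ has no zero of infinite order. A zero of order $q$ is a simple zero of the derivative of order $q-1$, so finite type implies (B).

Finite type is an open condition. Indeed, if configurations with a zero of infinite order converge in $\mathfrak C$, then a subsequence of the corresponding unit tangent vectors converges, and all the derivatives vanish at the limit. It is also dense. Polynomial support functions are dense and define analytic obstacles. For these, $F_i$ is analytic near its zeros, and the zeros along a geodesic are isolated by Lemma~\ref{lem:analytic}, applied with both orientations. They therefore have finite order.

\emph{Step 5: case (c).} Statement (A) follows from \eqref{eq:balls}, since $a$ is a simple zero of $u\cdot(\gamma-c_i)$. To prove (B), let $(X,U)(s;b,x,u)$ be the free arc through the state $(b,x,u)$. The vector field defining it has two continuous derivatives in $(x,u)$, so $X$, $U$, and $D_uX$ are $C^1$ in all variables. Near a state occurring at time $b$ in (B), let $a(b,x,u)$ be the zero of $s\mapsto U\cdot(X-c_i)$. By \eqref{eq:balls}, it is a $C^1$ function with bounded derivatives. Evaluating at $s=a$, define the $C^1$ functions
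\[
F=\tfrac12\bigl(|X-c_i|^2-r_i^2\bigr),\qquad G=(X-c_i)\cdot\bigl(D_uX\,\n(x)\bigr).
\]
Countably many such local definitions suffice. The function $F$ vanishes at time $b$ and is constant along free arcs. Since $\partial_s|X-c_i|^2=0$ at $s=a$, its derivative along the wall arc is
\[
\dot F=\lambda\,D_uF\,\n=\lambda G,\qquad\text{where }\lambda=k/r_j+\nabla k\cdot\n>0.
\]
So $b$ is a simple zero of $F$ unless $G=0$. We show that in the latter case $b$ is a simple zero of $G$, which proves (B).

Below, $O(L)$ denotes a function whose $C^1$ norm is at most $CL$, with $C$ depending only on $\Omega$, $K_{\min}$, and $K_{\max}$. Note that $\sup\varphi$ is at most the geodesic diameter of $\bar\Omega$ divided by $K_{\min}$. On bounded sets, the free vector field and its first two derivatives in $(x,u)$ differ by at most $CL$ from those of $(k(s,c_0)u,0)$. Gr\"onwall's inequality, applied to the flow and its first two variational equations, gives
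\[
X=x-\ell u+O(L),\qquad U=u+O(L),\qquad D_uX=-\ell I+O(L),\qquad \ell=\int_s^bk(r,c_0)\,dr.
\]
These expansions remain valid after substituting $s=a$. The equation defining $a$ then reads $\ell=u\cdot(x-c_i)+O(L)$. For $(x,u)\in M_j$, it follows that
\[
G=-G_1G_2+O(L),\qquad G_1=u\cdot(x-c_i),\qquad G_2=\n(x)\cdot(x-c_i).
\]
At time $b$, we have $G_1\ge\dist(O_i,O_j)-CL$. For small $L_0$, the equality $G=0$ thus forces $|G_2|\le CL$. Since $\n(x)=(c_j-x)/r_j$, along the wall arc $\dot G_2=-kG_1/r_j$, while $\dot G_1$ is bounded. Hence $\dot G\ge kG_1^2/r_j-CL>0$ if $L_0$ is small enough.
\end{proof}

\begin{remark}
The exponent $d-1$ cannot be increased. Take $K\equiv1$, one round obstacle, and a point target in $\Omega$. Agents starting in the open shadow of the obstacle spend a positive time on it. If $m_0$ charges this shadow, then $m_t^\circ(\partial\Omega)>0$ for a set of times of positive measure.
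\end{remark}

\section{Examples}
\label{sec:examples}

\subsection{Collapse to a line}

The following example shows that Theorem~\ref{thm:angle} is sharp for every $j$, that the exponent $1$ in Proposition~\ref{prop:coarea} is optimal, and that, for $d\ge3$, analyticity cannot be replaced by smoothness in Theorem~\ref{thm:convex}(a). It covers congestion of the form \eqref{eq:conv} with a kernel depending only on the last coordinate. Let $\Sigma_j=\{6j+1\le x_d\le6j+5\}$.

\begin{theorem}\label{thm:example}
For every $d\ge2$, there are a domain of the form \eqref{eq:room}, with a round room, $d-1$ obstacles, and $R=1$, and a target $\Gamma$ with the following property. Let $K$ satisfy \ref{H3} and depend on $x$ only through $x_d$. There is a nonempty open set $U\subset\Omega$ such that, for every absolutely continuous $m_0$ concentrated on $U$, every equilibrium, every $t>0$, and every $j\in\{1,\dots,d-1\}$, all optimal trajectories from $U$ with $\gamma(t)\in\Sigma_j$ satisfy
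\[
N_t(\gamma)\le j\qquad\text{and}\qquad\gamma(t)\in\{x_1=\dots=x_j=0\}.
\]
In particular, $m_t|_{\Sigma_j}$ has a density on this $(d-j)$-dimensional subspace. If $K\equiv1$, then $m_t(\Sigma_j)=1$ for $t\in[6j+2,6j+4]$.
\end{theorem}

\begin{proof}
In this proof, subscripts on $\gamma$ and $u$ denote coordinates. Let $\psi$ be a smooth, convex, nondecreasing, unbounded function vanishing on $(-\infty,1]$. Let $O_j$ be the closed $1$-neighborhood of the smooth convex body
\[
\Bigl\{(x_j+2)^2+(x_d-6j)^2+\psi\Bigl(\sum_{i\ne j,d}x_i^2\Bigr)\le1\Bigr\}.
\]
Then $O_j$ is a smooth convex body contained in the cylinder $\{(x_j+2)^2+(x_d-6j)^2\le4\}$, and it coincides with this cylinder in the tube $\mathcal T=\{x_1^2+\dots+x_{d-1}^2<1\}$. It meets the $x_d$-axis only at $6j\mathbf e_d$, where $\mathbf e_d$ is the last basis vector. The obstacles are at distance at least $2$ from each other. Take for $\Omega_0$ a ball centered at the origin which contains $6d\,\mathbf e_d$ and the $3$-neighborhoods of the obstacles. Then we may take $R=1$. Set
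\[
\Gamma=\bar\Omega\cap\{x_d\ge6d\},\qquad U=\{|x|<\eta,\ x_1<0,\dots,x_{d-1}<0\},
\]
where $\eta>0$ is small. The constants below depend only on $d$, $L$, $K_{\min}$, and $K_{\max}$.

\emph{Step 1: trajectories stay near the axis.} Let $\gamma$ be optimal from a point of $U$, with arrival time $T$. Let $\zeta$ solve $\dot\zeta=k(s,\zeta\mathbf e_d)$ with $\zeta(0)=\gamma_d(0)$. An agent who first goes straight to the axis and then follows it at full speed lags behind $\zeta$ by at most $C\eta$, by Gr\"onwall's inequality. Hence $T\le C$ and $\zeta(T)\le6d+C\eta$. The difference $D=\zeta-\gamma_d$ satisfies $D(0)=0$, $D(T)\le C\eta$, and
\[
\dot D=\vartheta D+k(s,\gamma)(1-u_d),\qquad|\vartheta(s)|\le L.
\]
It follows that
\begin{equation}\label{eq:axis}
\int_0^T|u-\mathbf e_d|^2=2\int_0^T(1-u_d)\le C\eta.
\end{equation}
Thus $\gamma$ stays within $C\sqrt\eta$ of the axis, and in particular in $\mathcal T$. Moreover,
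\begin{equation}\label{eq:progress}
\gamma_d(s')-\gamma_d(s)\ge K_{\min}(s'-s)-C\eta\qquad(0\le s\le s'\le T).
\end{equation}

\emph{Step 2: each obstacle removes a coordinate.} When $\gamma_d=6i$, the constraint forces $\gamma_i\ge0$. Since $\gamma_i(0)<0$, we have $\gamma_i(s_0)=0$ at some time $s_0$ no later than the first such instant. Replace $\gamma_i$ by $0$ on $[s_0,T]$. The new curve remains in $\mathcal T\cap\bar\Omega$, because in $\mathcal T$ the other obstacles do not involve $x_i$. It still ends in $\Gamma$, its speed has not increased, and the value of $k$ along it has not changed. By Lemma~\ref{lem:slack}, its speed has not decreased either. Hence $\gamma_i=0$ on $[s_0,T]$. If $\gamma(t)\in\Sigma_j$, this gives $\gamma_i(t)=0$ for all $i\le j$.

\emph{Step 3: counting flights.} As $\eta\to0$, all contact points with $O_i$ tend to $6i\mathbf e_d$, and there is no contact with $\partial\Omega_0$. By \eqref{eq:progress}, if $\gamma(t)\in\Sigma_j$, then up to time $t$ the trajectory has touched only obstacles of index at most $j$, in increasing order. Flights from an obstacle to itself last less than $\tau_*$, again by \eqref{eq:progress}. So there are at most $j-1$ critical flights, and $N_t(\gamma)\le j$. The existence of a density follows from Theorem~\ref{thm:angle}.

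Finally, if $K\equiv1$, then \eqref{eq:axis} gives $|\gamma_d(s)-s|\le C\eta$ on $[0,T]$, which proves the last assertion.
\end{proof}

\begin{remark}
For $K\equiv1$, this crowd loses one dimension every $6$ units of time, while \eqref{eq:stairs} allows one every $\sqrt2$ units. The linear rate in \eqref{eq:stairs} is therefore correct up to a factor independent of $d$.

The right angles are essential. Rotate the obstacles around the axis, by arbitrarily small angles, so that their normals at the points $6j\mathbf e_d$ are pairwise nonorthogonal. Step~1 is unchanged. Hence, for $K\equiv1$ and small $\eta$, no flight is critical, and Theorem~\ref{thm:angle} gives $m_t^\circ\ll\HH^{d-1}$ at all times.
\end{remark}

\subsection{Less regular walls and speeds}

We finally show that neither of the two $C^{1,1}$ assumptions behind \eqref{eq:stairs} can be weakened to $C^{1,\alpha}$. The mechanism is that of the classical examples of branching geodesics of Hartman and Wintner \cite{HW}.

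\begin{proposition}\label{prop:holder}
Let $d\ge3$ and $\alpha\in(0,1)$. There are two games without interaction, one with $K\equiv1$ and a $C^{1,\alpha}$ wall, the other with a $C^{1,\alpha}$ speed and a smooth wall, with the following property. For every $t\in(0,1)$, there is a smooth initial density such that, at every equilibrium, $m_t^\circ$ is a probability measure concentrated on a circle.
\end{proposition}

\begin{proof}
Use polar coordinates $(\rho,\theta)$, with $|\theta|\le\pi$, in the first two variables, and let $y\in\R^{d-2}$ denote the others. In both games $\Gamma=\bar\Omega\cap\{\theta=0\}$. We define the domain, a transverse coordinate $q$, and a function $h$ by, respectively,
\begin{align*}
\Omega&=\{(\rho-2)^2+|y|^{1+\alpha}<1\}, & q&=(\rho-1,y), & h&=\rho-1,\\
\Omega&=\{(\rho-2)^2+|y|^2<1\}, & q&=(\rho-2,y), & h&=|q|^{1+\alpha},
\end{align*}
and we let $K=\rho/(1+h)$. In both cases, $q$ ranges over a compact convex set containing $0$, the function $h$ does not increase when $q$ is scaled down, and $|q|^{1+\alpha}\le Ch$. The time needed to travel along a curve is its length for the metric $(1+h)^2d\theta^2+K^{-2}|dq|^2$. In particular, $X=\varphi-|\theta|$ is nonnegative.

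Let $|\theta|$ decrease to $0$, while $q$ decreases linearly to $0$ over an angle $\sigma>0$; we stop as soon as $\Gamma$ is reached. This path shows that $X\le\sigma h+C|q|^2/\sigma$. Optimizing in $\sigma$ gives
\[
X\le C|q|\sqrt h\le Ch^{1+\kappa},\qquad\kappa=\frac1{1+\alpha}-\frac12>0.
\]
Along an optimal trajectory, $\varphi$ decreases at unit rate and $|\dot\theta|\le1/(1+h)$, so
\[
\dot X\le-\frac h{1+h}\le-\frac1C X^{1/(1+\kappa)}.
\]
Hence $X=0$ from time $CX(0)^{\kappa/(1+\kappa)}$ until arrival, and then $h=0$ and $q=0$ as well. It suffices to choose $m_0$ supported where $|\theta|>1$ and $h$ is small enough.
\end{proof}

\end{document}
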